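\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Hist}{\mathcal H}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\lra}[1]{\langle #1 \rangle}

\date{}

\begin{document}

\begin{flushleft}
{\Large \textbf{A sharp sequence length threshold for birth-death inference in epidemiology and palaeontology}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Birth-death models with sampled ancestors are fitted to dated sequences or dated fossil characters, but their statistical theory nearly always assumes that the tree is known. We determine how accurately their parameters can be estimated from one alignment when the tree is not known.

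We first fix the growth and sampling rates and bound the Fisher information about the birth rate and the removal probability. Under any Markov substitution model, it is at most a constant times the expected number of distinct sequences in the population, integrated over time.

We then show that this bound is essentially attained under the symmetric $q$-state model with an unknown clock rate. For a growing population with of order $n$ samples and $k\ge1$ characters, the optimal error is $\neff^{-1/2}$ up to a factor $k^4$, where $\neff=q^k\log(1+n/q^k)$.

The dates of serial samples alone admit no consistent estimator, while one character gives an error of order $(\log n)^{-1/2}$. For any $\delta>0$, $(1+\delta)\log_q n$ characters give the order $n^{-1/2}$, which the true tree could not improve. The threshold $\log_q n$ is sharp and does not depend on the clock rate.

\section*{Author Summary}

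Rates of transmission, speciation and extinction are commonly estimated from a single set of dated samples by averaging over the trees that could relate them. When the sequences are short, much of the tree stays uncertain, including which samples are ancestors of others. It is then unclear whether collecting more samples will ever reveal the rates. We show that the useful size of a data set is limited by the number of different sequences in the population. For the simplest model of character change we construct estimators that come close to this limit. They need little more than enough characters to give every sample its own label, and they never reconstruct the tree.

\section*{Introduction}

Birth-death-sampling models describe an epidemic or a clade together with the process that yields samples from it~\cite{Stadler2010}. If a sampled individual stays in the population, it may become the ancestor of a later sample. This happens with patients who remain infectious after diagnosis, and with fossils~\cite{Heath2014}. Gavryushkina et al.~\cite{Gavr2014} developed a Markov chain Monte Carlo sampler that infers the parameters of such models from sequences and sampling times. They showed that the tree density depends on the four rate parameters only through three combinations, and they recovered these combinations from simulated sequences. They also suggested that morphological data may be needed for effective inference from fossils.

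Later work has clarified what the distribution of the tree determines. Time-varying models can be unidentifiable~\cite{LP2020,Louca2021}. Identifiability is restored by piecewise polynomial rates~\cite{LT2023}, by sampling without removal~\cite{Truman2025}, or by mutations that record hidden births~\cite{DS2026}. These results start from the exact distribution of a dated tree. An actual analysis starts from one realisation of the process, seen through finitely many characters. The contributions of dates and characters to such an analysis have been examined on simulated and empirical data~\cite{VF2014,Feather2023,Barido2022}. We know of no theorem that says when it is consistent or how accurate it can be.

Sequence length requirements are well studied when the aim is the tree itself~\cite{ESSW1999}. With branch lengths bounded above and below, logarithmically many characters suffice if evolution is slow enough, and polynomially many are needed if it is fast~\cite{Mossel2004,RS2017}. Birth-death trees have arbitrarily short branches, and a sampled ancestor is a tip on a branch of length zero. So these results do not carry over to the rates.

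Two other lines of work are related to ours. In population genetics, the number of distinct alleles is sufficient for the mutation parameter of the infinite alleles model~\cite{Ewens1972}, and the information in one locus grows only logarithmically with the sample size~\cite{FuLi1993}. In epidemiology, clusters of identical sequences have been used to estimate transmission parameters without a tree~\cite{TK2024}.

Here we bound the information in a dated alignment under an arbitrary substitution model. For the symmetric model we construct estimators that match the bound up to a power of the number of characters. They match it up to a constant when that number is fixed, and also when it exceeds a logarithmic threshold.

\section*{Methods}

\subsection*{The sampled ancestor birth-death model}

We measure time forwards. The process starts with one lineage at time $0$ and stops at time $T$. Each lineage gives birth at rate $\lambda$, dies at rate $\mu$ and is sampled at rate $\psi$. A sampled lineage is removed with probability $r$. In addition, each lineage alive at time $T$ is sampled with probability $\rho$. The case $\rho=0$ is the transmission birth-death process, and the case $r=0$ is the fossilized birth-death process. We put
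\[
\alpha=\lambda-\mu-\psi r,\qquad b=\lambda\psi,\qquad g=\psi(1-r).
\]
Thus $\alpha$ is the growth rate and $g$ is the rate of sampling without removal, which produces sampled ancestors.

We use one result of~\cite[Supporting Information, Theorem~2]{Gavr2014}. Up to a factor that does not depend on the tree, the density of a non-empty reconstructed tree depends on the parameters only through $\lambda-\mu-\psi=\alpha-g$, $b$, $g$ and $\lambda\rho$. We call parameter values \emph{congruent} if they agree in these four quantities.

The quantities to be estimated are therefore $\alpha$, $b$ and $g$. If $\psi$ is known they give $\lambda=b/\psi$, $r=1-g/\psi$ and $\mu$. If $r<1$ is known they give $\psi=g/(1-r)$, $\lambda$ and $\mu$.

\subsection*{Character data}

Each lineage carries a state. The state is copied at births and changes along lineages according to a Markov chain that does not affect the rates. The \emph{data} are the times $t_i$ and states $X_i$ of the samples. No part of the tree is observed.

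Except in Theorem~\ref{thm:info}, the state is a sequence of $k$ independent characters in $\mathbb Z_q$, with $q\ge2$ fixed. Each character is replaced by a uniformly chosen value at rate $\nu$. This is the Mk model for morphology~\cite{Lewis2001}, and for $q=4$ it is the Jukes--Cantor model. The state at the origin is arbitrary. We write
\[
\theta=(\lambda,\mu,\psi,r,\rho,\nu),\qquad \vartheta=(\alpha,b,g,\nu).
\]

\subsection*{Measuring accuracy}

We consider growing populations, $\alpha>0$, and let $T\to\infty$. The number of characters may depend on $T$. We condition on the event $\mathcal S$ that there is a $\psi$-sample in the last unit of time, and write $P^*_\theta$ for the conditional law of the data. Congruent parameters with the same $\nu$ have the same $P^*_\theta$. Define
\[
n=e^{\alpha T},\qquad \neff=q^k\log\bigl(1+n/q^k\bigr).
\]
Given $\mathcal S$, the number of samples is of order $n$. Note that $\log(1+n)\le\neff\le n$.

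For upper bounds we fix a compact set $\Theta$ of parameters on which $\alpha$, $\psi$ and $\nu$ are positive. We write $X=O_P(a)$ if for every $\eta>0$ there are $C$ and $T_0$ such that $\Prob_\theta(|X|>Ca\mid\mathcal S)\le\eta$ for all $T\ge T_0$, all $\theta\in\Theta$ and all $k$ under consideration. Constants $c,C>0$ never depend on $T$ or $k$.

\section*{Results}

The three theorems are proved in the Supporting Information.

\subsection*{Information is bounded by the number of distinct sequences}

The growth rate can be estimated from the dates with error $O_P(n^{-1/2})$. The difficulty lies in changes of the parameters that preserve the expected number of samples at every time. Let $D(t)$ be the number of distinct states among the lineages alive at time $t$.

\begin{theorem}\label{thm:info}
Let the states follow any Markov chain on a finite set, and let $\lambda,\mu,\psi,g$ be piecewise continuous functions of time. For piecewise continuous $\dot\lambda$ and $\dot g$, consider the models with rates
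\[
\lambda+s\dot\lambda,\qquad \mu+s(\dot\lambda+\dot g),\qquad g+s\dot g,
\]
and with $\psi$, $\rho$ and the substitution model unchanged. Suppose that these are valid models for all $s$ near zero. Let $p>0$ satisfy $p\le1-\rho$ and $p\le\mu/(\lambda+\mu+\psi)$ at all times. Then the Fisher information in the data about $s$ at $s=0$ is at most
\begin{equation}\label{info}
\frac9p\int_0^T\Bigl(\frac{\dot\lambda^2}{\lambda}+\frac{\dot g^2}{g}\Bigr)\,\E D(t)\,dt,
\end{equation}
where $0/0=0$. If $\dot\lambda=0$, the same bound holds when the data also include the dated tree of the $\rho$-samples.
\end{theorem}

The bound is not asymptotic and it covers skyline models. If the whole process were observed, the information would be a similar integral with the population size in place of $D(t)$. The theorem says that all the lineages sharing a sequence count as a bounded number of lineages.

\subsection*{Limits on accuracy}

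We write $\|\cdot\|$ for total variation distance.

\begin{theorem}\label{thm:lower}
Fix $\theta$ with $\alpha,\mu,\psi>0$ and $\rho<1$. In each case below there is a smooth curve $\theta_s$ with $\theta_0=\theta$, along which $\alpha$, $r$ and $\nu$ are constant, such that the stated bound holds for all small $s$ and all $T\ge1$.
\begin{enumerate}
\item[(i)] The curve has $b_s=b+s$, and $\|P^*_{\theta_s}-P^*_\theta\|\le C|s|\sqrt{\neff}$ for all $k\ge0$.
\item[(ii)] If $r<1$, the curve has $g_s=g+s$ with $b$ and $\lambda\rho$ constant, and the same bound holds. It holds even if the data include the dated tree of the $\rho$-samples.
\item[(iii)] If $r<1$, $\rho=0$ and $k=0$, the curve has $g_s=g+s$ and $b_s=b+\alpha s/2$, and $\|P^*_{\theta_s}-P^*_\theta\|\le C|s|$.
\end{enumerate}
\end{theorem}

Taking $s=c\,\neff^{-1/2}$ in (i) or (ii) makes the distance at most $1/2$. By the usual two-point argument, every estimator of $b$ or $g$ then errs by at least $s/2$ with probability at least $1/4$ under one of the two parameter values. In (iii) we can take $s$ independent of $T$. So neither $b$ nor $g$ can be estimated consistently from the dates of serial samples alone.

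\subsection*{Estimators that attain the limits}

\begin{theorem}\label{thm:upper}
There are estimators of $\vartheta=(\alpha,b,g,\nu)$ with the following errors.
\begin{enumerate}
\item[(i)] For all $k\ge1$, $\ \hat\vartheta-\vartheta=O_P\bigl(k^4\,\neff^{-1/2}\bigr)$.
\item[(ii)] For each fixed $\delta>0$ and all $k\ge(1+\delta)\log_q n$, $\ \hat\vartheta-\vartheta=O_P\bigl(n^{-1/2}\bigr)$.
\end{enumerate}
\end{theorem}

The estimators are functions of sums over pairs of $\psi$-samples. They use only the ages and characters of these samples, so the time of origin need not be known.

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the rates in Table~\ref{tab:rates}. In particular, if $k\ge1$ and $k/\log_q n\to c$, then the optimal error for $b$ and $g$ is
\[
n^{-\min(c,1)/2+o(1)}.
\]
An error of order $n^{-1/2}$ is impossible as soon as $k-\log_q n\to-\infty$, because then $\neff=o(n)$. Observing the whole process would give information of order $n$, so knowing the true tree cannot improve the order in Theorem~\ref{thm:upper}(ii).

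The same accuracy holds, on average over the prior, for the posterior distribution that a Bayesian sampler targets.

\begin{corollary}
For a given $T$, draw $\theta$ from any prior on $\Theta$, generate the data, and draw $\theta'$ from the posterior. Given $\mathcal S$, the difference $\vartheta'-\vartheta$ satisfies the bound of Theorem~\ref{thm:upper}(i) in probability. It satisfies the bound of (ii) if the condition on $k$ holds throughout $\Theta$.
\end{corollary}

\begin{proof}
The pairs $(\theta,\text{data})$ and $(\theta',\text{data})$ have the same law. So both $\vartheta$ and $\vartheta'$ are within the stated distance of $\hat\vartheta$, the latter with $n'=e^{\alpha'T}$ in place of $n$. Both $\alpha$ and $\alpha'$ are exponentially close, in $T$, to the estimate of the growth rate from the dates. Hence $n'/n\to1$ in probability.
\end{proof}

\section*{Discussion}

These results answer the question raised in~\cite{Gavr2014} about the role of fossil characters. The fossilized birth-death model is identifiable from the tree, yet without extant samples the fossil dates from one clade cannot determine its rates, however many fossils are found. One character makes consistent estimation possible, and slightly more than $\log_q n$ characters give the optimal order of accuracy.

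Molecular data from living species cannot replace the fossil characters when $\rho$ is unknown. At best they reveal the extant tree, which Theorem~\ref{thm:lower}(ii) already supplies. When $r=0$, each of $\lambda$, $\mu$ and $\psi$ changes at non-zero speed along the curve in that theorem, so each is subject to the lower bound.

For a slowly evolving pathogen, many hosts share a sequence even when whole genomes are read, and Theorem~\ref{thm:info} applies directly. For a stationary substitution model with sequence distribution $\pi$, we have $\E D(t)\le\sum_x\min\{1,e^{\alpha t}\pi(x)\}$. The information is therefore at most $C\sum_x\log(1+n\pi(x))$.

Our estimators are less general than this bound. They assume constant rates, a growing population, a strict clock and the symmetric model. We have not shown that the bound is attained under other substitution models. We have not determined the best power of $k$ below the threshold, and we have made no attempt to optimise constants. Models in which mutations are tied to births~\cite{DS2026} are outside the scope of all three theorems.

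\section*{Tables}

\begin{table}[h]
\caption{\bf Optimal order of the error in estimating $b$ and $g$}
\label{tab:rates}
\begin{center}
\begin{tabular}{l|l}
Number of characters & Error\\
\hline
$k=0$ (and $\rho=0$) & does not tend to zero\\
fixed $k\ge1$ & $(\log n)^{-1/2}$\\
any $k\ge1$ & $\neff^{-1/2}$, within a factor $k^4$\\
$k\sim c\log_q n$ with $0<c\le1$ & $n^{-c/2+o(1)}$\\
$k\ge(1+\delta)\log_q n$ & $n^{-1/2}$\\
\end{tabular}
\end{center}
The lower bounds assume $\mu>0$, $\rho<1$ and $r<1$.
\end{table}

\newpage

\begin{center}
\Large{Supporting Information}
\end{center}

\section{The information bound}

We write $\F_t$ for the history of the full process up to time $t$. Let $N(t)$ be the number of living lineages and $N_x(t)$ the number in state $x$.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We construct a random variable $S$ such that $\frac d{ds}\E F=\E[FS]$ for every bounded function $F$ of the data. The score of the data is then $\E[S\mid\text{data}]$, so the Fisher information is at most $\E S^2$.

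\emph{The derivative.} Let $V(\Hist)$ be the expectation of $F$ given that the history so far is $\Hist$. At a birth we regard one daughter as the continuation of the parent and call the other the newborn. For a living lineage $e$, let $\Hist+B_e$ be the history in which $e$ has just given birth, and $\Hist+A_e$ the history in which $e$ has just been sampled without removal. Let $\nabla_eV(\Hist)$ be $V(\Hist)$ minus the value that $V$ would take if $e$ died at once.

The score of the full process is a compensated sum over its events. Its covariance with $F$ is the expected integral of the possible jumps of $V$, weighted by the derivatives of their rates. For birth, death, sampling without removal and sampling with removal, these derivatives are $\dot\lambda$, $\dot\lambda+\dot g$, $\dot g$ and $-\dot g$. A birth followed at once by the death of the parent has no effect on the data. Sampling with removal is sampling followed at once by death. Therefore
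\begin{equation}\label{deriv}
\frac d{ds}\E F=\E\int_0^T\sum_{e\text{ alive}}\Bigl\{\dot\lambda\,\nabla_eV(\Hist_t+B_e)+\dot g\,\nabla_eV(\Hist_t+A_e)-(\dot\lambda+\dot g)\nabla_eV(\Hist_t)\Bigr\}dt.
\end{equation}
The data record only times and states. So if $e'$ is in the same state as $e$, then
\begin{equation}\label{swap}
\nabla_eV(\Hist+B_e)=\nabla_eV(\Hist+B_{e'}),\qquad \nabla_eV(\Hist+A_e)=\nabla_eV(\Hist+A_{e'}).
\end{equation}
The second equality also holds if the data include the tree of the $\rho$-samples. It is the only one needed when $\dot\lambda=0$.

\emph{Silent segments.} Cut the full tree into segments at all births and sampling events, and identify a living lineage with its current segment. Using independent coin tosses, declare a segment that ends in a death (an event of rate $\mu$) to be \emph{silent} with probability $p(\lambda+\mu+\psi)/\mu$. Declare a segment that reaches $T$ and is not sampled there to be silent with probability $p/(1-\rho)$. No other segment is silent. Given its end time and everything that happened before, each segment is then silent with probability $p$. Put
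\[
\xi_e=1-p^{-1}\mathbf 1\{e\text{ is silent}\}.
\]
A silent segment leaves no further samples or descendants, and living lineages evolve independently. Hence, for $e$ alive just after a stopping time $t$,
\begin{equation}\label{kill}
\E[F\xi_e\mid\F_t]=\E[F\mid\F_t]-\E[F\mid\F_t,\ e\text{ is silent}]=\nabla_eV(\Hist_t).
\end{equation}

\emph{The variable $S$.} Let $z$ range over births and samplings without removal. Put $c_z=\dot\lambda/\lambda$ for the former and $c_z=\dot g/g$ for the latter. If $z$ occurs at time $t$ in state $x$, let $G_z$ be the set of segments in state $x$ just after $t$, leaving out the newborn if there is one. Then $|G_z|=N_x(t-)$. Define
\[
S=\sum_z\frac{c_z}{|G_z|}\sum_{e\in G_z}\xi_e-\int_0^T(\dot\lambda+\dot g)\sum_{e\text{ alive}}\xi_e\,dt.
\]
The two kinds of event occur in state $x$ at rates $\lambda N_x$ and $gN_x$. Multiply $S$ by $F$, apply~\eqref{kill}, replace the sum over $z$ by its compensator and use~\eqref{swap}. This shows that $\E[FS]$ equals~\eqref{deriv}.

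\emph{Its variance.} Grouping by segments gives $S=\sum_e\xi_eH_e$, where
\[
H_e=\sum_{z:\,e\in G_z}\frac{c_z}{|G_z|}-\int_e(\dot\lambda+\dot g)\,dt
\]
and the integral is over the life of $e$. The event that ends $e$ does not contribute to $H_e$. So $H_e$ is known before it is decided whether $e$ is silent. If we order the segments by end time, breaking ties at $T$ arbitrarily, the terms $\xi_eH_e$ are martingale differences. Thus
\[
\E S^2=\frac{1-p}p\,\E\sum_eH_e^2.
\]
Let $I$ be the integral in~\eqref{info}. Form $H'_e$ from $H_e$ by deleting the term for the event that starts $e$, if there is such a term, and adding $c_z/|G_z|$ if $e$ ends in an event $z$. Then $H'_e$ is a compensated sum over the events in the current state $x$ of $e$, with predictable variation $\int_e(\dot\lambda^2/\lambda+\dot g^2/g)N_x^{-1}dt$. The sum of $N_x^{-1}$ over living lineages is $D(t)$, so $\E\sum_e(H'_e)^2=I$.

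Each event $z$ is deleted once and added once, and
\[
\E\sum_z\frac{c_z^2}{|G_z|^2}=\E\int_0^T\Bigl(\frac{\dot\lambda^2}\lambda+\frac{\dot g^2}g\Bigr)\sum_{x:\,N_x>0}\frac1{N_x}\,dt\le I.
\]
Minkowski's inequality gives $\E\sum_eH_e^2\le9I$.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i) and (ii)]
Since $\E D(t)\le\min\{q^k,e^{\alpha t}\}$,
\[
\int_0^T\E D(t)\,dt\le\int_0^T\frac{2q^ke^{\alpha t}}{q^k+e^{\alpha t}}\,dt\le\frac2\alpha\,\neff.
\]
Along a short constant-rate curve of the kind in Theorem~\ref{thm:info}, the probability of any event in the data therefore has derivative at most $C\sqrt{\neff}$ in absolute value. The event $\mathcal S$ is determined by the data and has probability bounded below, so the same holds after conditioning on $\mathcal S$.

For (i), take $\dot\lambda=1/\psi$ and $\dot g=0$. For (ii), define $\theta_s$ by $\psi_s=(g+s)/(1-r)$, $\lambda_s=b/\psi_s$ and $\rho_s=\lambda\rho/\lambda_s$, with $\mu_s$ chosen to preserve $\alpha$. Let $\tilde\theta$ be congruent to $\theta$ with a slightly larger $\psi$. Then $\tilde\mu>0$, $\tilde\rho<1$ and $0<\tilde r<1$. Theorem~\ref{thm:info} applies to the curve through $\tilde\theta$ with $\dot\lambda=0$ and $\dot g=1$, and this curve is congruent to $\theta_s$ at every $s$.
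\end{proof}

\subsection*{Dates alone}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
By congruence we may take $r=0$, $\psi=g$, $\lambda=b/g$ and $\mu=\lambda-\alpha>0$ all along the curve. Let $\omega_t$ be the set of sampling times up to $t$. Write $V_t(\omega,N)$ for the expectation of $F$ given $\omega_t=\omega$ and $N(t)=N$, and put
\[
\Delta^2V_t(\omega,N)=V_t(\omega,N+1)-2V_t(\omega,N)+V_t(\omega,N-1).
\]
We claim that
\begin{equation}\label{third}
2b\,\frac d{ds}\bigl\{\lambda(F(\emptyset)-\E F)\bigr\}=\alpha\lambda(F(\emptyset)-\E F)-\lambda^2\Delta^2V_0(\emptyset,1)+g\lambda^2\mathcal R(F),
\end{equation}
where
\[
\mathcal R(F)=\E\int_0^TN(t)\bigl\{\Delta^2V_t(\omega_t\cup\{t\},N(t))-\Delta^2V_t(\omega_t,N(t))\bigr\}dt.
\]
After integration over $s$, both sides of~\eqref{third} are integrals of $F$ against finite signed measures. So it suffices to check the claim for $F(\omega)=\prod_{t\in\omega}(1-y(t))$ with continuous $y:[0,T]\to[0,1]$. In this case $V_t(\omega,N)=F(\omega)(1-u_t)^N$, and the backward equation for $v=\lambda u$ is
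\[
-v'=\alpha v-v^2+y(b-gv),\qquad v_T=0.
\]
Let $m_t=\E[F(\omega_t)N(t)(1-u_t)^{N(t)-1}]$. This is the derivative of $v_0$ with respect to $v_t$, so $m_0=1$ and $m'=(\alpha-2v-gy)m$. Variation of constants gives $dv_0/ds=\int_0^Tmy(\alpha/2-v)\,dt$. Direct differentiation gives
\[
\bigl(m(v^2-\alpha v)\bigr)'=2b\,my(\alpha/2-v)+g\,myv^2.
\]
Hence $2b\,dv_0/ds=\alpha v_0-v_0^2-g\int_0^Tmyv^2\,dt$, which is~\eqref{third}.

Now let $0\le F\le1$. We show that $|\mathcal R(F)|\le C$ uniformly in $T$. Use silent segments with $p=\mu/(\lambda+\mu+\psi)$. Let $K$ be the number of silent segments among the $N=N(t)$ alive just after $t$. Given $\F_t$, it is binomial with parameters $N$ and $p$. The expectation of $F$ given $\F_t$ and $K$ depends only on $t$, $\omega_t$ and $N-K$. Put
\[
\Omega_t=\frac{(N+1)p}{K+1}-2+\frac K{Np}
\]
if $N\ge1$, and $\Omega_t=0$ otherwise. The two fractions are the likelihood ratios for the number of non-silent segments when $N$ is replaced by $N+1$ and by $N-1$. The only outcome they miss is that of $N+1$ non-silent segments. So, for $N\ge1$,
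\[
\bigl|\E[F\Omega_t\mid\F_t]-\Delta^2V_t(\omega_t,N)\bigr|\le(1-p)^{N+1}.
\]
Moreover,
\[
\Omega_t=\frac{((N+1)p-K-1)^2}{(N+1)p(K+1)}+\frac{K-N}{pN(N+1)}.
\]
The binomial estimates $\E(K-Np)^8=O(N^4)$ and $\E(K+1)^{-4}=O(N^{-4})$ now give $\E[\Omega_t^2\mid\F_t]\le C/N^2$.

Let $S'=g^{-1}\sum_i\Omega_{t_i}-\int_0^TN(t)\Omega_t\,dt$. By compensation,
\[
|\E[FS']-\mathcal R(F)|\le2\,\E\int_0^TN(t)(1-p)^{N(t)+1}dt.
\]
Given the birth-death tree and the coin tosses at time $T$, the samples form a Poisson process of rate $g$ on the tree, and $\Omega_t$ depends only on the samples later than $t$. So $S'$ is a stochastic integral in reversed time, and $\E(S')^2=g^{-1}\E\int_0^TN(t)\Omega_t^2\,dt$. Both of these expected integrals are at most $C\int_0^\infty\E[1/N(t);N(t)>0]\,dt$. Given that it is positive, $N(t)$ is geometric with mean at least $e^{\alpha t}$. The last integrand is therefore $O((1+t)e^{-\alpha t})$, which proves $|\mathcal R(F)|\le C$.

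By~\eqref{third}, $\lambda\Prob(A\cap\mathcal S)$ is Lipschitz in $s$, uniformly in $T$ and in the event $A$. Dividing by $\lambda\Prob(\mathcal S)$ completes the proof.
\end{proof}

\section{Counting pairs of similar samples}

From now on, samples are $\psi$-samples. Fix a compact box containing the values of $\vartheta$ on $\Theta$, on which $\alpha$, $b$ and $\nu$ are positive. All estimates of these parameters are truncated to the box, and are chosen arbitrarily in it when a formula is undefined. Let $\bar\alpha$ be the largest $\alpha$ and $\underline\nu$ the smallest $\nu$ in the box, and put
\[
\gamma=40\bar\alpha,\qquad J=\lceil\gamma/\underline\nu\rceil.
\]

We use standard properties of the linear birth-death process~\cite[Chapter III]{AN1972}. For each $j$, the $L^j$ norm of $N(t)$ is at most $C_je^{\alpha t}$. The same follows for the number of samples up to $t$, whose compensator is $\psi\int N$. The martingale $e^{-\alpha t}N(t)$ has a limit $W$. With probability $\alpha/\lambda$ the population survives and $W$ is exponential with mean $\lambda/\alpha$. Otherwise the population dies out, at a time with an exponential tail.

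Let $M_t$ be the number of samples in $(t-1,t]$, and put $c_0=\psi(1-e^{-\alpha})/\alpha$. Given $\F_{t-1}$, $M_t$ is a sum of $N(t-1)$ independent and identically distributed terms. So, for $t\ge1$,
\begin{equation}\label{growth}
\|e^{-\alpha t}N(t)-W\|_2+\|e^{-\alpha t}M_t-c_0W\|_2\le Ce^{-\alpha t/2}.
\end{equation}
It follows that $\mathcal S$ and $\{W>0\}$ differ by an event of vanishing probability. Also, $e^{-\alpha t}M_t$ and its reciprocal are $O_P(1)$ simultaneously for all $t\ge T/3$ in $\{T,T-1,\dots\}$, and
\[
\hat\alpha=\log(M_T/M_{T-1})=\alpha+O_P(n^{-1/2}).
\]

Consider pairs of samples taken at times $t-\tau<t$ whose last common ancestor lived at time $t-\tau-v\ge0$. Their distance in the tree is $\tau+2v$, and their mean measure is
\begin{equation}\label{pairs}
\psi e^{\alpha t}\,dt\,d\tau\,\bigl\{g\,\delta_0(dv)+2b\,e^{\alpha v}dv\bigr\}.
\end{equation}
Indeed, sampled ancestors contribute $ge^{\alpha(t-\tau)}\cdot\psi e^{\alpha\tau}$, and births contribute $2\lambda e^{\alpha(t-\tau-v)}\cdot\psi e^{\alpha v}\cdot\psi e^{\alpha(v+\tau)}$.

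For $x\in\mathbb Z_q^k$, let $|x|$ be the number of non-zero coordinates. Let $P_a$ be the transition operator of the sequence over time $a$. The sequence is a symmetric random walk on $\mathbb Z_q^k$, and the functions $\chi_z(x)=\exp(2\pi\mathrm i\,z\cdot x/q)$ satisfy $P_a\chi_z=e^{-\nu|z|a}\chi_z$. We say that a real function $K$ of $|x|$ is a \emph{kernel of level} $\varepsilon\in[0,1]$ if
\begin{equation}\label{kernel}
P_\ell\bigl[(P_aK)^2\bigr](0)\le Ce^{-2\gamma a}\bigl(e^{-\gamma\ell}+\varepsilon\bigr)\qquad\text{for all }a,\ell\ge0.
\end{equation}
The level measures the noise from unrelated samples that resemble each other by chance. Taking $\ell=0$ shows that $\Phi(a)=P_aK(0)$ satisfies $|\Phi(a)|\le Ce^{-\gamma a}$.

For a function $h$ that vanishes outside $(0,1]$ and has $|h|\le1$, define
\begin{align}
U_t&=\sum_{i:\,t-1<t_i\le t}\ \sum_jh(t_i-t_j)K(X_i-X_j),\notag\\
R&=\int_0^1h(\tau)\Bigl\{g\Phi(\tau)+2b\int_0^\infty e^{\alpha v}\Phi(\tau+2v)\,dv\Bigr\}d\tau.\label{mean}
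\end{align}

\begin{lemma}\label{lem:pairs}
Let $K$ be a kernel of level $\varepsilon$, let $1\le L\le2T/3$ be an integer, and let $\hat R$ be the average of $U_t/M_t$ over $t\in\{T,T-1,\dots,T-L+1\}$. Then
\[
\hat R-R=O_P\Bigl(\sqrt{(e^{-\alpha(T-L)}+\varepsilon)/L}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\Delta_t=e^{-\alpha t}(U_t-RM_t)$. We show that, for sums over any subset of the $L$ times,
\begin{equation}\label{var}
\E\Bigl(\sum_t\Delta_t\Bigr)^2\le C\sum_t(e^{-\alpha t}+\varepsilon).
\end{equation}
This suffices, because $\hat R-R$ is the average of $\Delta_t/(e^{-\alpha t}M_t)$. Replacing the denominators by $c_0W$ changes this average by
\[
O_P(L^{-1})\sum_t|\Delta_t|\,|e^{-\alpha t}M_t-c_0W|.
\]
By~\eqref{growth}, \eqref{var} and the Cauchy--Schwarz inequality, the last sum has expectation at most $C(e^{-\alpha(T-L)}+\varepsilon)^{1/2}$.

To prove~\eqref{var}, we treat separately the conditional mean and the conditional variance given the tree. Let $d_{ij}$ be the distance in the tree between samples $i$ and $j$.

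\emph{The conditional mean.} Conditioning replaces $K(X_i-X_j)$ by $\Phi(d_{ij})$. Split both the sum $U_t$ and the integral $R$ according to $m=\lfloor\tau+v\rfloor$, and write $\E[\Delta_t\mid\text{tree}]=\sum_{m\ge0}\Delta_{t,m}$.

If $t\ge m+2$, each pair counted in $\Delta_{t,m}$ descends from one lineage alive at time $t-m-2$. So, given $\F_{t-m-2}$, the variable $e^{\alpha t}\Delta_{t,m}$ is a sum of $N(t-m-2)$ independent terms. They have mean zero by~\eqref{pairs}. A lineage that produces $Y$ samples in these $m+2$ units of time contributes at most $Ce^{-\gamma m}Y^2+Ce^{(\alpha-\gamma)m}Y$ in absolute value. Hence
\[
\E\Delta_{t,m}^2\le Ce^{-\alpha t}e^{(4\alpha-2\gamma)m}.
\]
For $t<m+2$, the same bound follows by taking $Y$ to be the number of all samples up to $t$. The variables $\Delta_{t,m}$ and $\Delta_{t',m}$ are orthogonal when $t'\ge t+m+2$, because the second has mean zero given $\F_t$. Therefore
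\[
\E\Bigl(\sum_t\Delta_{t,m}\Bigr)^2\le C(m+2)e^{(4\alpha-2\gamma)m}\sum_te^{-\alpha t}.
\]
Summing over $m$ by Minkowski's inequality shows that the conditional mean contributes at most $C\sum_te^{-\alpha t}$ to~\eqref{var}.

\emph{The conditional variance.} Given the tree, $X_i-X_j$ is a sum of independent increments along the path from $i$ to $j$. So two pairs $(i,j)$ and $(i',j')$ give independent terms unless their paths share a part of positive length $\ell$. In that case let $a=d_{ij}-\ell$ and $a'=d_{i'j'}-\ell$. Given the increment $X$ on the shared part, the two kernel values are independent with means $P_aK(X)$ and $P_{a'}K(X)$. By~\eqref{kernel} and the Cauchy--Schwarz inequality, their covariance is at most $Ce^{-\gamma(a+a')}(e^{-\gamma\ell}+\varepsilon)$ in absolute value.

The length $a+a'$ is at least the smaller of $d_{ii'}+d_{jj'}$ and $d_{ij'}+d_{ji'}$. If the pairs are counted in $U_t$ and $U_{t'}$, it follows that $|t-t'|\le a+a'+2$. Their contribution to the variance of $\sum_t\Delta_t$ is therefore at most
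\[
Ce^{-2\alpha t}e^{-\gamma(a+a')/4}\bigl(e^{-\gamma d_{ij}/4}+\varepsilon\bigr).
\]
Let $Z_i=\sum_{i'}e^{-\gamma d_{ii'}/4}\ge1$, where $i'$ runs over all samples, and let $B_t$ be the set of samples in $(t-2,t]$. Summing over $(i',j')$ and using $2Z_iZ_j\le Z_i^2+Z_j^2$, we bound the conditional variance by
\[
C\sum_te^{-2\alpha t}\sum_{i,j\in B_t}\bigl(e^{-\gamma d_{ij}/4}+\varepsilon\bigr)Z_iZ_j
\le C\sum_te^{-2\alpha t}\Bigl\{\sum_{i\in B_t}Z_i^3+\varepsilon\Bigl(\sum_{i\in B_t}Z_i^3\Bigr)^2\Bigr\}.
\]
It remains to show that $\|\sum_{i\in B_t}Z_i^3\|_2\le Ce^{\alpha t}$.

Let $G_{i,m}$ be the number of samples within distance $m$ of $i$. By Jensen's inequality, $Z_i^3\le C\sum_{m\ge1}e^{-\gamma m/4}G_{i,m}^3$. The samples counted by $G_{i,m}$ descend from the ancestor of $i$ at time $\max(t-2-m,0)$, and are taken within $2m+2$ units of that time. So $\sum_{i\in B_t}G_{i,m}^3\le\sum_eY_e^4$, where $e$ runs over the lineages alive at that time and $Y_e$ counts their samples in that period. The $L^2$ norm of this sum is at most $Ce^{\alpha t}e^{8\alpha m}$. Since $\gamma/4>8\alpha$, the sum over $m$ converges.
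\end{proof}

\section{Estimation above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Choose $\eta>0$ with $(1-2\eta)(1+\delta)\ge1$, and put $\varepsilon=q^{-(1-2\eta)k}\le1/n$. Choose $\delta_0\in(0,1-1/q)$ so small that the ball $|x|\le\delta_0k$ has at most $q^{\eta k}$ points for every $k$. Choose $a_0$ with $1+(q-1)e^{-\underline\nu a_0}\le q^\eta$. For $a\ge a_0$, the density of $P_a$ with respect to the uniform distribution is then at most $q^{\eta k}$.

\emph{The kernels.} Let $\varphi$ be smooth with compact support in $(0,\delta_0)$. Obtain $K$ from the function $\varphi(|x|/k)$ by deleting its Fourier components $\chi_z$ with $|z|<J$. These are the components that retain a memory of the distant past. There are at most $(qk)^J$ of them, each with coefficient at most $Cq^{-(1-\eta)k}$. So the deleted part tends to zero uniformly as $k\to\infty$, and $K$ is bounded. In $L^2$ of the uniform distribution,
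\[
\|P_aK\|_2^2\le Ce^{-2\gamma a}q^{-(1-\eta)k}.
\]
If $\ell\ge a_0$, the left side of~\eqref{kernel} is at most $q^{\eta k}\|P_aK\|_2^2\le Ce^{-2\gamma a}\varepsilon$. If $a\ge a_0$, then $(P_aK)^2\le P_{a_0}[(P_{a-a_0}K)^2]\le Ce^{-2\gamma a}\varepsilon$ everywhere. If $a,\ell<a_0$, then~\eqref{kernel} holds because $K$ is bounded. So $K$ has level $\varepsilon$, and Lemma~\ref{lem:pairs} with $L=1$ estimates $R$ with error $O_P(n^{-1/2})$.

\emph{The means determine the parameters.} Take $h$ smooth with compact support in $(0,1)$. The function $\Psi_k(y)=\Phi(y/\nu)$ does not depend on the parameters, and $|\Psi_k(y)|\le Ce^{-\gamma y/\underline\nu}$. By the law of large numbers,
\[
\Psi_k(y)\to\Psi(y)=\varphi\bigl((1-1/q)(1-e^{-y})\bigr)\qquad\text{as }k\to\infty.
\]
A change of variables in~\eqref{mean} gives
\[
R=\int_0^\infty\frac{\Psi_k(y)}\nu\Bigl\{g\,h(y/\nu)+b\int_0^{y/\nu}h(\tau)e^{\alpha(y/\nu-\tau)/2}d\tau\Bigr\}dy.
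\]
By dominated convergence, $R$ and its first derivatives in $\vartheta$ converge uniformly on the box. The limit of $R$ is the integral of $h(\tau)\Psi(y)$ against a measure with two parts. It has mass $g\,d\tau$ on the line $y=\nu\tau$, and density $(b/\nu)e^{\alpha(y/\nu-\tau)/2}$ above that line.

As $\varphi$ varies, $\Psi$ runs through all smooth functions with compact support in some interval $(0,y_0)$. The rectangle $(0,1)\times(0,y_0)$ contains an open set lying above the line for every $\nu$ in the box. On this set the logarithm of the density is affine, with coefficients $\log(b/\nu)$, $\alpha/(2\nu)$ and $-\alpha/2$. These determine $(\alpha,b,\nu)$ with non-singular Jacobian. The mass on the line then determines $g$ linearly. So the limiting means separate the points of the box, and no non-zero directional derivative annihilates all of them.

By compactness of the set of points and unit directions, finitely many pairs $(\varphi,h)$ give a vector of limiting means with injective derivative everywhere. This vector separates nearby points at a linear rate. By compactness again, finitely many further pairs separate the remaining pairs of points. The resulting vector $\mathbf R_\infty$ satisfies
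\[
|\mathbf R_\infty(\vartheta)-\mathbf R_\infty(\vartheta')|\ge c|\vartheta-\vartheta'|.
\]
Since the derivatives converge uniformly and the box is convex, the exact mean vector $\mathbf R_k$ satisfies the same inequality with $c/2$ for large $k$. Here $k\ge\log_q n$ is large when $T$ is. A minimiser $\hat\vartheta$ of $|\hat{\mathbf R}-\mathbf R_k(\cdot)|$ over the box therefore has error $O_P(n^{-1/2})$.
\end{proof}

\section{Estimation at any sequence length}

We prove Theorem~\ref{thm:upper}(i) in two cases. Let $j=\lfloor k(1-1/q)\rfloor$, and fix $k_0\ge2$ such that $j\ge J$ whenever $k\ge k_0$.

In both cases the number $L$ of time intervals is chosen from $\log M_T=\alpha T+O_P(1)$. Outside an event of arbitrarily small probability, $L$ takes one of a bounded number of deterministic values. By a union bound, we may treat it as deterministic.

\subsection*{Many characters}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i) for $k\ge k_0$]
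For $l\in\{j,j+1\}$, let $K_l$ be the average of $\chi_z$ over all $z$ with $|z|=l$. By Stirling's formula, the number of such $z$ is $d_l=\binom kl(q-1)^l\ge cq^k/\sqrt k$. We have $P_aK_l=e^{-\nu la}K_l$ and $K_l(0)=1$. If $z$ and $z'$ are independent and uniform with $|z|=|z'|=l$, then $\Prob(|z+z'|=i)\le(qk)^i/d_l$. Hence
\[
P_\ell[K_l^2](0)=\E e^{-\nu\ell|z+z'|}\le e^{-\gamma\ell}+\frac1{d_l}\sum_{i<J}(qke^{-\nu\ell})^i
\le e^{-\gamma\ell}+\frac J{d_l}\bigl(1+(qk)^Je^{-\gamma\ell}\bigr).
\]
Since $(qk)^J/d_l$ is bounded, $K_l$ is a kernel of level $1/d_l$. Take
\[
L=\max\bigl\{1,\lfloor(\log M_T-k\log q)/(2\bar\alpha)\rfloor\bigr\}.
\]
Then $L\le T/2+O(1)$, $e^{-\alpha(T-L)}\le C/\min(n,q^k)$ and $\neff\le CL\min(n,q^k)$. So Lemma~\ref{lem:pairs} estimates the means with error $O_P(\eta)$, where now $\eta=k^{1/4}\neff^{-1/2}$.

For $m=0,1$, let $h$ be the indicator of $(m/k,(m+1)/k]$. By~\eqref{mean}, the corresponding means are
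\[
R_{l,m}=c_l\,e^{-m\nu l/k}\,\frac{1-e^{-\nu l/k}}{\nu l},\qquad c_l=g+\frac{2b}{2\nu l-\alpha}.
\]
Here $c/k\le c_{j+1}\le c_j\le C$, and $R_{l,m}$ is of order $c_l/k$. We recover the parameters from
\begin{align*}
\nu&=\frac kj\log\frac{R_{j,0}}{R_{j,1}}, & c_l&=\frac{\nu l\,R_{l,0}}{1-e^{-\nu l/k}},\\
b&=\frac{(c_j-c_{j+1})(2\nu j-\alpha)(2\nu j+2\nu-\alpha)}{4\nu}, & g&=c_j-\frac{2b}{2\nu j-\alpha},
\end{align*}
substituting $\hat\alpha$ and the estimates $\hat R_{l,m}$. Since the box is bounded, we may assume that $k^4\neff^{-1/2}$ is below a small constant. The relative errors of the $\hat R_{l,m}$, which are $O_P(k\eta/c_l)=O_P(k^2\eta)$, are then small. The four formulas have errors $O_P(k\eta/c_j)$, $O_P(k\eta)$, $O_P(k^3\eta)$ and $O_P(k^2\eta)$ in turn. All of these are $O_P(k^4\neff^{-1/2})$.
\end{proof}

\subsection*{One character}

For $k<k_0$, $\neff$ is of order $T$. It is enough to obtain the error $O_P(T^{-1/2})$ from the first character. This character may change so slowly that early fluctuations in its frequencies dominate all later counts. We remove them by fitting an autoregression, using the instrumental variables method of time series analysis.

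Let $(\chi,\sigma)$ be either $(1,0)$ or $(e^{2\pi\mathrm ix_1/q},\nu)$. Take $L=\lfloor\log M_T/(2\bar\alpha)\rfloor$, which is of order $T$. Sums over $t$ run over $\{T-4,\dots,T-3-L\}$. For real step functions on $(0,4]$, extended by zero, define
\[
Y_t(f)=\sum_if(t_i-t)\chi(X_i),\qquad
\lra{f_1,f_2}=\sum_tw_t\,\mathrm{Re}\bigl(Y_t(f_1)\overline{Y_t(f_2)}\bigr),\qquad w_t=\frac1{1+M_t}.
\]
These are computed from the data. For the analysis, let $Z_t$ be the sum of $\chi$ over the lineages alive at $t$, and put
\[
Q=\sum_tw_t|Z_t|^2,\qquad \bar Q=Q+L,\qquad \zeta=\bar Q^{1/2}\bigl(1+\log(\bar Q/L)\bigr)^{1/4},\qquad \Lambda=\sum_tw_tN(t).
\]
By~\eqref{growth} and the bound $|Z_t|\le N(t)$,
\begin{equation}\label{sizes}
\psi\Lambda=\frac{\alpha L}{1-e^{-\alpha}}+O_P(1),\qquad \zeta/\bar Q\le L^{-1/2},\qquad \zeta^2/\bar Q=O_P(\sqrt L).
\end{equation}
Finally, write $\tilde f(u)=\int_u^4f(s)e^{(\alpha-\sigma)(s-u)}ds$.

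\begin{lemma}\label{lem:one}
For bounded deterministic step functions $f_1,f_2$ there is a bounded number $\Gamma(f_1,f_2)$ such that
\[
\lra{f_1,f_2}=\psi^2\tilde f_1(0)\tilde f_2(0)\,Q+\Gamma(f_1,f_2)\Lambda+O_P\Bigl(\sqrt L+\bigl(|\tilde f_1(0)|+|\tilde f_2(0)|\bigr)\zeta\Bigr).
\]
If $\tilde f_2(0)=0$, then
\begin{equation}\label{gamma}
\Gamma(f_1,f_2)=\psi\int_0^4e^{\alpha u}\bigl(f_1f_2+v_\sigma\tilde f_1\tilde f_2\bigr)du,\qquad v_\sigma=2b+(2\sigma-\alpha)g\ge b.
\end{equation}
\end{lemma}

\begin{proof}
Given $\F_t$, $Y_t(f)$ is a sum over living lineages of independent and identically distributed variables, each multiplied by the value of $\chi$ on its lineage. These variables have mean $\psi\tilde f(0)$ and bounded moments of every order. Let $\Gamma$ be their covariance. Then $Y_t(f)=\psi\tilde f(0)Z_t+Y_t^\circ(f)$, where $Y_t^\circ$ is conditionally centred, with conditional covariance $N(t)\Gamma$ and conditional eighth moments at most $CN(t)^4$.

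With probability tending to one, $w_tN(t)\le C$ for all $t$. We may set $w_t=0$ when this fails, which keeps $w_t$ measurable with respect to $\F_t$. Splitting the times into four classes modulo $4$ makes each of the following centred sums a sum of four martingales.

The products $Y_t^\circ(f_1)\overline{Y_t^\circ(f_2)}$ contribute $\Gamma\Lambda+O_P(\sqrt L)$, because their weighted conditional variances are bounded. For the cross terms, consider $\sum_tw_tZ_t\overline{Y_t^\circ(f)}$. Fix $v>0$, and keep only those $t$ at which the running sum of $w_t|Z_t|^2$ is at most $v$. Rosenthal's inequality~\cite[Theorem~2.12]{HH1980} bounds the eighth moment of a martingale by a constant times the fourth moment of its predictable variation plus the sum of the eighth moments of its increments. Here both are at most $Cv^4$. Taking $v=2^mL$ gives
\[
\Prob\Bigl(\bar Q\le2^mL,\ \Bigl|\sum_tw_tZ_t\overline{Y_t^\circ(f)}\Bigr|>xm^{1/4}\sqrt{2^mL}\Bigr)\le Cx^{-8}m^{-2}.
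\]
Summing over $m\ge1$ shows that this sum is $O_P(\zeta)$. This proves the expansion.

For a single lineage, the second moment counts single samples, pairs with a sampled ancestor, and pairs separated by a birth. As in~\eqref{pairs}, it equals
\[
\psi\int_0^4e^{\alpha u}\bigl\{f_1f_2+g(f_1\tilde f_2+f_2\tilde f_1)+2b\tilde f_1\tilde f_2\bigr\}du.
\]
If $\tilde f_2(0)=0$, this is the covariance. Substituting $f_1\tilde f_2+f_2\tilde f_1=-(\tilde f_1\tilde f_2)'-2(\alpha-\sigma)\tilde f_1\tilde f_2$ and integrating by parts gives~\eqref{gamma}. The inequality $v_\sigma\ge b$ holds because $\alpha g\le\lambda\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i) for $k<k_0$]
Let $a=e^{\alpha-\sigma}$, let $e_i$ be the indicator of $(i-1,i]$, and put
\[
f=e_2-ae_1,\qquad f_*=e_4-ae_3.
\]
Then $\tilde f$ vanishes at $0$ and on $[2,4]$, and is positive on $(0,2)$. The function $\tilde f_*$ vanishes on $[0,2]$. By~\eqref{gamma}, $\Gamma(e_1,f_*)=\Gamma(e_2,f_*)=0$ and $\Gamma(e_3,f)\ge c$. Lemma~\ref{lem:one} gives
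\[
\lra{e_1,f_*}=O_P(\zeta),\qquad \lra{e_2,f_*}=O_P(\zeta),
\]
\[
\lra{e_3,f}\ge c\Lambda-O_P(\zeta),\qquad \lra{e_3,e_1}\ge cQ-C\Lambda-O_P(\zeta).
\]
Add a large constant multiple of the third relation to the fourth and use~\eqref{sizes}. This shows that the vector $(\lra{e_1,e_3},\lra{e_2,e_3})$ has length at least $c\bar Q$ with probability tending to one.

Let $\hat a$ be the value of $a'$ that minimises $\lra{e_1,e_4-a'e_3}^2+\lra{e_2,e_4-a'e_3}^2$. Then
\[
\hat a-a=O_P(\zeta/\bar Q)=O_P(L^{-1/2}).
\]
Put $\hat f=e_2-\hat ae_1$. Lemma~\ref{lem:one} gives $\lra{e_1,f}=O_P(L+\zeta)$ and $\lra{e_1,e_1}=O_P(\bar Q)$. So, by~\eqref{sizes},
\[
\lra{\hat f,\hat f}=\lra{f,f}+O_P\bigl(\zeta L/\bar Q+\zeta^2/\bar Q\bigr)=\Gamma(f,f)\Lambda+O_P(\sqrt L).
\]
It follows that
\[
\frac{1-e^{-\hat\alpha}}{\hat\alpha L}\lra{\hat f,\hat f}=\int_0^2e^{\alpha u}f^2\,du+v_\sigma\int_0^2e^{\alpha u}\tilde f^2\,du+O_P(L^{-1/2}).
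\]
The two integrals are known smooth functions of $(\alpha,a)$, and the second is positive. We can therefore estimate $v_\sigma$ with error $O_P(L^{-1/2})$, both for $\sigma=0$ and for $\sigma=\nu$. The value of $a$ in the second case gives $\nu=\alpha-\log a$, and then
\[
g=\frac{v_\nu-v_0}{2\nu},\qquad b=\frac{v_0+\alpha g}2.
\]
Substituting the estimates gives $\hat\vartheta-\vartheta=O_P(T^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Stadler2010}
Stadler T (2010) Sampling-through-time in birth-death trees. J Theor Biol 267: 396--404.

\bibitem{Heath2014}
Heath TA, Huelsenbeck JP, Stadler T (2014) The fossilized birth-death process for coherent calibration of divergence-time estimates. Proc Natl Acad Sci USA 111: E2957--E2966.

\bibitem{Gavr2014}
Gavryushkina A, Welch D, Stadler T, Drummond AJ (2014) Bayesian inference of sampled ancestor trees for epidemiology and fossil calibration. arXiv:1406.4573.

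\bibitem{LP2020}
Louca S, Pennell MW (2020) Extant timetrees are consistent with a myriad of diversification histories. Nature 580: 502--505.

\bibitem{Louca2021}
Louca S, McLaughlin A, MacPherson A, Joy JB, Pennell MW (2021) Fundamental identifiability limits in molecular epidemiology. Mol Biol Evol 38: 4010--4024.

\bibitem{LT2023}
Legried B, Terhorst J (2023) Identifiability and inference of phylogenetic birth-death models. J Theor Biol 568: 111520.

\bibitem{Truman2025}
Truman K, Vaughan TG, Gavryushkin A, Gavryushkina A (2025) The fossilized birth-death model is identifiable. Syst Biol 74: 112--123.

\bibitem{DS2026}
Dieselhorst T, Stadler T (2026) Information on hidden birth events restores identifiability in phylodynamic inference. arXiv:2604.17926.

\bibitem{VF2014}
Volz EM, Frost SDW (2014) Sampling through time and phylodynamic inference with coalescent and birth-death models. arXiv:1408.6694.

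\bibitem{Feather2023}
Featherstone LA, Duchene S, Vaughan TG (2023) Decoding the fundamental drivers of phylodynamic inference. Mol Biol Evol 40: msad132.

\bibitem{Barido2022}
Barido-Sottani J, Pohle A, De Baets K, Murdock D, Warnock RCM (2022) Putting the F in FBD analyses: tree constraints or morphological data? bioRxiv 2022.07.07.499091.

\bibitem{ESSW1999}
Erd\H{o}s PL, Steel MA, Sz\'ekely LA, Warnow TJ (1999) A few logs suffice to build (almost) all trees (I). Random Struct Algorithms 14: 153--184.

\bibitem{Mossel2004}
Mossel E (2004) Phase transitions in phylogeny. Trans Amer Math Soc 356: 2379--2404.

\bibitem{RS2017}
Roch S, Sly A (2017) Phase transition in the sample complexity of likelihood-based phylogeny inference. Probab Theory Relat Fields 169: 3--62.

\bibitem{Ewens1972}
Ewens WJ (1972) The sampling theory of selectively neutral alleles. Theor Popul Biol 3: 87--112.

\bibitem{FuLi1993}
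Fu YX, Li WH (1993) Maximum likelihood estimation of population parameters. Genetics 134: 1261--1270.

\bibitem{TK2024}
Tran-Kiem C, Bedford T (2024) Estimating the reproduction number and transmission heterogeneity from the size distribution of clusters of identical pathogen sequences. Proc Natl Acad Sci USA 121: e2305299121.

\bibitem{Lewis2001}
Lewis PO (2001) A likelihood approach to estimating phylogeny from discrete morphological character data. Syst Biol 50: 913--925.

\bibitem{AN1972}
Athreya KB, Ney PE (1972) Branching Processes. Springer, Berlin.

\bibitem{HH1980}
Hall P, Heyde CC (1980) Martingale Limit Theory and Its Application. Academic Press, New York.

\end{thebibliography}

\end{document}
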